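\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath,mathrsfs}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sJ}{\mathscr{J}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sR}{\mathscr{R}}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\im}{im}

\begin{document}
\title[Equal moduli in the block qd-algorithm]{Eigenvalues of equal modulus and convergence of the generalized block qd-algorithm}
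\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized block qd-algorithm of Wang, Li, Lu and Sun applies the discrete non-commutative hungry Toda lattice to a block Hessenberg matrix with $p\times p$ blocks and $\theta$ block subdiagonals. Their convergence theorems assume that different eigenvalues have different moduli, and we ask how far this can be relaxed. We consider convergent complex solutions of the lattice in which all variables are invertible. For such a solution, a circle centred at the origin carries at most $\theta p^2(\theta p-\theta+2)$ Jordan blocks, whatever the size of the matrix, and at most $2\theta p^2$ if the limiting diagonal blocks are diagonalizable. For $p\ge5$ the second bound is attained, up to an absolute constant, by distinct eigenvalues. For all $p$ and $\theta$ we also construct a convergent solution with $p^2+1$ distinct eigenvalues on the unit circle. Thus the scalar maximum of two eigenvalues per circle is replaced by a number which grows at least quadratically and at most cubically with the block size.
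\end{abstract}

\maketitle

\section{Introduction}\label{sec.1}

The qd-algorithm of Rutishauser \cite{rutishauser} is a discrete Toda equation, and since the work of Symes \cite{symes} and of Deift, Nanda and Tomei \cite{dnt}, eigenvalue algorithms have been studied together with integrable lattices. Wynn \cite{wynn} gave a qd-algorithm with non-commuting entries. Draux and Sadik \cite{ds10,ds12} proved the convergence of block qd-algorithms for positive definite block tridiagonal and block band matrices. More recently, Wang, Li, Lu and Sun \cite{wlls} used the matrix-valued $\theta$-deformed bi-orthogonal polynomials of \cite{gls} to obtain a discrete non-commutative hungry Toda lattice. Its finite truncation, the generalized block qd-algorithm, acts on $n\times n$ block Hessenberg matrices with $p\times p$ blocks and $\theta$ block subdiagonals. Theorems 4.2 and 4.3 of \cite{wlls} show that it leads to a block bidiagonal matrix if the input is diagonalizable, certain minors do not vanish, and different eigenvalues have different moduli.

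Separation of moduli is the usual hypothesis for unshifted iterations, from the geometric theory of \cite{pp,we} to the recent entrywise estimates of \cite{zhao}. For a block algorithm, this theory allows a group of at most $p$ eigenvalues of equal modulus which ends up in one diagonal block. Separation is not necessary, however, since powers of Jordan blocks grow at different polynomial rates. The scalar case was settled by Parlett \cite{parlett}. On a nonsingular unreduced Hessenberg matrix, the basic QR algorithm converges to a form with diagonal blocks of order at most two if and only if, among the eigenvalues of any one modulus, at most two have odd and at most two have even multiplicity. For a triangular limit, his analysis allows one eigenvalue of each parity, and so two on each circle. The LR algorithm for a tridiagonal matrix with a single eigenvalue was treated by Ferreira and Parlett \cite{fp}. Direct sums of $p$ scalar problems give $2p$ eigenvalues on a circle, and one might expect this to be the maximum for blocks of order $p$. We know of no earlier example with more, and of no earlier upper bound independent of $n$ when $p\ge2$.

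We show that the maximum is finite but much larger than $2p$. Our results concern complex solutions of the lattice which are regular, meaning that all variables are invertible, and which converge as the discrete time tends to infinity. Let $\nu\le p-1$ be the largest rank of the nilpotent part of a limiting diagonal block. We prove that a circle centred at the origin carries at most
\[
\theta p^2(\theta\nu+2)
\]
Jordan blocks (Theorem \ref{th.upper}). For $p=\theta=1$ this is Parlett's number two. In the other direction, we construct solutions with $\nu=0$ and at least $p+\theta p(p-4)/8$ distinct eigenvalues on the unit circle (Theorem \ref{th.simple}). So for diagonalizable limit blocks and $p\ge 5$, the maximum has order exactly $\theta p^2$. Without a restriction on $\nu$, we construct solutions with $p^2+1$ distinct eigenvalues on the unit circle (Theorem \ref{th.square}), which exceeds $2p$ for every $p\ge2$. In both constructions, long Jordan chains are shared by several starting vectors, and this allows one starting vector to give up a number of eigenvalues proportional to $p$ in a single diagonal block. For unrestricted $\nu$ we do not determine the exponent of $p$, which lies between two and three.

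Section \ref{sec.2} recalls the algorithm and describes it by flags of subspaces. In Section \ref{sec.3}, we attach time-dependent matrix polynomials to a convergent solution and prove the upper bound. The two constructions are given in Section \ref{sec.4}. Section \ref{sec.5} contains the smallest new example and an application to the QR algorithm, and Section \ref{sec.6} discusses what remains open. The algebraic facts that we need are collected in the Appendix.

\section{A brief review of the generalized block qd-algorithm}\label{sec.2}

In this section, we fix the class of solutions and restate their convergence in terms of subspaces. The description of LR and QR iterations by moving flags is classical \cite{pp,am,we}, and we adapt it to the hungry lattice.

\subsection{The finite non-commutative hungry Toda lattice}
The algorithm of \cite{wlls} is the system
\begin{align}\label{toda}
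\begin{aligned}
q_m^{(\alpha+1)}+e_{m-1}^{(\alpha+\theta)}&=q_m^{(\alpha)}+e_m^{(\alpha)},&&1\le m\le n,\\
e_m^{(\alpha+\theta)}q_m^{(\alpha+1)}&=q_{m+1}^{(\alpha)}e_m^{(\alpha)},&&1\le m\le n-1,
\end{aligned}
\end{align}
where $\alpha=0,1,\ldots$ and $e_0^{(\alpha)}=e_n^{(\alpha)}=0$. We take the variables in $\CC^{p\times p}$. Put
\[
\sR^{(\alpha)}=\begin{pmatrix}q_1^{(\alpha)}&\mathbb{I}_p&&\\&\ddots&\ddots&\\&&q_{n-1}^{(\alpha)}&\mathbb{I}_p\\&&&q_n^{(\alpha)}\end{pmatrix},\qquad
\sL^{(\alpha)}=\begin{pmatrix}\mathbb{I}_p&&&\\e_1^{(\alpha)}&\mathbb{I}_p&&\\&\ddots&\ddots&\\&&e_{n-1}^{(\alpha)}&\mathbb{I}_p\end{pmatrix}.
\]
Then \eqref{toda} is equivalent to $\sR^{(\alpha)}\sL^{(\alpha)}=\sL^{(\alpha+\theta)}\sR^{(\alpha+1)}$. It follows that the block lower Hessenberg matrices
\[
\sJ^{(\alpha)}=\sL^{(\alpha)}\cdots\sL^{(\alpha+\theta-1)}\sR^{(\alpha)}
\]
satisfy $\sJ^{(\alpha+1)}=(\sL^{(\alpha)})^{-1}\sJ^{(\alpha)}\sL^{(\alpha)}$.

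\begin{definition}
A solution of \eqref{toda} is \emph{regular} if all $q_m^{(\alpha)}$, $1\le m\le n$, and all $e_m^{(\alpha)}$, $1\le m\le n-1$, are invertible. It is \emph{convergent} if the \emph{limit blocks} $q_m^\infty=\lim_{\alpha\to\infty}q_m^{(\alpha)}$ exist.
\end{definition}

For a convergent solution, the first equation of \eqref{toda} gives $e_m^{(\alpha)}\to0$ by induction on $m$. Hence the eigenvalues of $\sJ^{(0)}$ are those of the limit blocks. Regularity is the counterpart of being unreduced. It holds for the quasi-determinant solutions of \cite{wlls}, whose variables are quotients of invertible normalization factors. Some such condition is needed, since any spectrum occurs when all $e_m^{(\alpha)}$ vanish.

\subsection{Krylov systems}
Let $A$ be an invertible operator on a complex space $V$ of dimension $np$. Let $B_\alpha:\CC^p\to V$, $\alpha\ge0$, be linear maps with $B_{\alpha+\theta}=AB_\alpha$, and put
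\[
E_k^{(\alpha)}=\im B_\alpha+\im B_{\alpha+1}+\cdots+\im B_{\alpha+k-1},\qquad 0\le k\le n.
\]

\begin{definition}
These data form a \emph{Krylov system} if $E_n^{(\alpha)}=V$ for all $\alpha$, so that $\dim E_k^{(\alpha)}=kp$. The system is \emph{convergent} if the limits $L_k=\lim_{\alpha\to\infty}E_k^{(\alpha)}$ exist in the Grassmannians.
\end{definition}

The spaces $L_k$ are nested, and they are $A$-invariant because $AE_k^{(\alpha)}=E_k^{(\alpha+\theta)}$. We write $A_k$ for the operator induced by $A$ on $L_k/L_{k-1}$, $1\le k\le n$. We also set $L_k=0$ for $k<0$ and $L_k=V$ for $k>n$.

\begin{proposition}\label{pr.flags}
The following statements hold.
\begin{enumerate}
\item A regular convergent solution gives a convergent Krylov system with $A=\sJ^{(0)}$ and with $A_k$ similar to $q_k^\infty$.
\item A convergent Krylov system in which $A$ has one Jordan block for each eigenvalue gives a regular convergent solution with $\sJ^{(0)}$ similar to $A$ and $q_k^\infty$ similar to $A_k$.
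\end{enumerate}
\end{proposition}

\begin{proof}
For $C:V\to\CC^p$, let $O_k(C,A)$ be the matrix with block rows $C,CA,\ldots,CA^{k-1}$.

(1) Put $P_\alpha=\sL^{(0)}\cdots\sL^{(\alpha-1)}$, and let $F_k^{(\alpha)}$ be the span of its first $k$ block columns. From $AP_\alpha=P_{\alpha+\theta}\sR^{(\alpha)}$, $P_{\alpha+1}=P_\alpha\sL^{(\alpha)}$ and regularity, we get
\[
AF_k^{(\alpha)}=F_k^{(\alpha+\theta)},\qquad F_{k+1}^{(\alpha)}=F_k^{(\alpha)}+F_k^{(\alpha+1)}\quad(1\le k<n).
\]
So if $B_\alpha$ is the first block column of $P_\alpha$ for $0\le\alpha<\theta$, then $E_k^{(\alpha)}=F_k^{(\alpha)}$ for all $k$ and $\alpha$. For $C=(\mathbb{I}_p,0,\ldots,0)$, the matrix $O_n(C,A)$ is unit block lower triangular, and $O_n(C,\sJ^{(\alpha)})=O_n(C,A)P_\alpha$. Since $\sJ^{(\alpha)}$ converges, $P_\alpha$ tends to a unit block lower triangular matrix $P_\infty$. The flags therefore converge, and $P_\infty^{-1}AP_\infty$ is block upper bidiagonal with diagonal blocks $q_k^\infty$.

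(2) We first show that for every subspace $E$, with basis $v_1,\ldots,v_d$, there is a covector $c$ such that $c,cA,\ldots,cA^{d-1}$ are independent on $E$. By assumption $A$ has a cyclic covector $c_0$. Define a linear functional on $\CC[x_1,\ldots,x_d]$ by $\psi(x_1^{a_1}\cdots x_d^{a_d})=\prod_ic_0A^{a_i}v_i$. For $c=c_0g(A)$ we have
\[
\det(cA^{j-1}v_i)_{i,j=1}^d=\psi\Big(\prod_{i<j}(x_j-x_i)\prod_ig(x_i)\Big).
\]
By polarization, the products $\prod_ig(x_i)$ span the symmetric polynomials. If all these determinants vanished, then $\psi$ would vanish on all alternating polynomials. Then $\det(c_0A^{a_j}v_i)=0$ for all $a_1,\ldots,a_d$, which contradicts the cyclicity of $c_0$.

If $d=kp$ and $C$ has rows $c,cA^k,\ldots,cA^{(p-1)k}$, then $O_k(C,A)$ is injective on $E$. Avoiding countably many proper algebraic subsets, we can therefore choose one $C$ such that $O_k(C,A)$ is injective on $E_k^{(\alpha)}$ and on $L_k$ for all $k$ and $\alpha$. Use $O_n(C,A)$ as coordinates on $V$. Then $A$ is a block companion matrix with identity blocks on the superdiagonal. The flag $(E_k^{(\alpha)})_k$ is spanned by the leading block columns of a unique unit block lower triangular matrix $P_\alpha$, and $P_\alpha$ tends to the corresponding matrix for $(L_k)_k$. Define
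\[
\sL^{(\alpha)}=P_\alpha^{-1}P_{\alpha+1},\qquad \sR^{(\alpha)}=P_{\alpha+\theta}^{-1}AP_\alpha.
\]
Since $E_{k+1}^{(\alpha)}=E_k^{(\alpha)}+E_k^{(\alpha+1)}$ for $1\le k<n$, the first matrix is block bidiagonal with invertible subdiagonal blocks. The second is invertible and block upper triangular, and it is also block lower Hessenberg with identity superdiagonal. Both $\sR^{(\alpha)}\sL^{(\alpha)}$ and $\sL^{(\alpha+\theta)}\sR^{(\alpha+1)}$ equal $P_{\alpha+\theta}^{-1}AP_{\alpha+1}$. This is the required solution.
\end{proof}

\section{Time-dependent matrix polynomials and an upper bound}\label{sec.3}

In this section, we fix a convergent Krylov system and count the Jordan blocks of $A$ on a circle centred at the origin. After scaling $A$, it is the unit circle. Let $\nu$ be the largest rank of the nilpotent part of any $A_k$, and put
\[
\delta=\theta\nu.
\]
We shall construct an increasing chain of modules of rank at most $\theta p$. Each eigenvalue on the circle will have to occur in one of $\delta+2$ consecutive limit blocks next to a place where this rank increases.

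We use the notation of the Appendix. A \emph{monomial} is a function $r^tt^j$ with $r>0$ and $j\in\mathbb{Z}$, and $\KK$ is the field which the monomials generate over $\CC$. The order of growth of $f$ as $t\to+\infty$ is a monomial, denoted by $\|f\|$. The bounded elements of $\KK$ and of $\KK(x)$ form rings $\cO$ and $\cO_x$, and $\partial=d/dt$.

\subsection{Time-dependent matrix polynomials}
Let $V_\lambda$ be the generalized eigenspaces of $A$, with spectral projections $\pi_\lambda$. Write $A=\lambda e^N$ on $V_\lambda$, with $N$ nilpotent. Define $\Omega=\lambda/|\lambda|$ and $G=\log|\lambda|+N$ on $V_\lambda$. Then $A=\Omega e^G$, the operators $\pi_\lambda,N,\Omega,G$ are polynomials in $A$, and the integer powers of $\Omega$ are bounded. Hence, as $t\to\infty$ through the integers,
\[
e^{tG}E_k^{(\alpha)}=\Omega^{-t}E_k^{(\alpha+\theta t)}\longrightarrow L_k.
\]
Choose coordinates in which each $L_k$ is spanned by the first $kp$ basis vectors. Then $e^{tG}(B_\alpha,\ldots,B_{\alpha+n-1})$ has a block LU decomposition over $\KK$, and its unit lower factor $Y_\alpha$ tends to the identity. Thus $Y_\alpha=I+O(t^{-1})$.

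Put $Y=Y_0$ and
\[
H=Y^{-1}AY=(Y_0^{-1}Y_1)\cdots(Y_{\theta-1}^{-1}Y_\theta)(Y_\theta^{-1}AY_0).
\]
Since $E_k^{(\alpha+1)}\subset E_{k+1}^{(\alpha)}$, the first $\theta$ factors are block lower bidiagonal, with subdiagonal $O(t^{-1})$. The last factor is bounded and block upper triangular. The matrices whose $(i,j)$ block is $O(t^{-\max(i-j,0)})$ form a ring. Consequently $H_{ij}=0$ for $i>j+\theta$, and
\begin{align}\label{decay}
(H^l)_{ij}=O\big(t^{-\max(i-j,0)}\big),\qquad l=0,1,\ldots.
\end{align}

Let $\cP=\CC[\xi]^p$, and put $x=\xi^\theta$. Then $\cP$ is a free $\CC[x]$-module of rank $\theta p$. Define $\rho:\cP\to V$ by $\rho(\xi^\alpha v)=B_\alpha v$, so that $\rho(xf)=A\rho f$. Extend $\rho$ linearly to $\KK[\xi]^p$, and put $\rho_t=e^{tG}\rho$. These maps are bijective on polynomials of degree less than $n$.

For $1\le j\le n$, the LU decomposition gives a matrix polynomial $\varphi_j\in\KK[\xi]^{p\times p}$ of degree $j-1$, with invertible leading coefficient, such that $\rho_t\varphi_j$ is the $j$-th block column of $Y$. By applying $\rho_t$, one checks that
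\begin{align}
x\varphi_j&=\sum_{i\le j+\theta}\varphi_iH_{ij}\qquad(j+\theta\le n),\label{rec}\\
\partial\varphi_j&=\sum_{i\le j}\varphi_iD_{ij},\qquad D=Y^{-1}(\partial Y-GY)=-G+O(t^{-1}).\label{der}
\end{align}
Relation \eqref{rec} plays the part of the recurrence for the bi-orthogonal polynomials in \cite{gls,wlls}.

\subsection{A chain of modules}
The space $\KK(\xi)^p$ has dimension $\theta p$ over $\KK(x)$. For $k\in\mathbb{Z}$, let $M_k\subset\KK(\xi)^p$ be the $\cO_x$-module generated by the columns of
\[
t^{k-j}\varphi_j,\qquad 1\le j\le\min(k,n).
\]
Thus $M_k=0$ for $k\le0$, $M_k=t^{k-n}M_n$ for $k\ge n$, and
\begin{align}\label{chain}
M_{k-1}\subset tM_{k-1}\subset M_k.
\end{align}

\begin{lemma}\label{le.basis}
Let $1\le k\le n$ and $a=\max(k-\theta,0)$. The columns of $t^{k-j}\varphi_j$ with $a<j\le k$ form an $\cO_x$-basis of $M_k$.
\end{lemma}

\begin{proof}
For $k\le\theta$ this holds because $1,\xi,\ldots,\xi^{\theta-1}$ are independent over $\KK(x)$. Let $k>\theta$, so that $M_k$ has rank $\theta p$. For $j\le a$, relation \eqref{rec} reads
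\[
t^{k-j}\varphi_j\,(x-H_{jj})=\sum_{i\le j+\theta,\ i\ne j}t^{k-i}\varphi_i\,(t^{i-j}H_{ij}).
\]
The matrix $x-H_{jj}$ is invertible over $\cO_x$, since its determinant is monic in $x$ with bounded coefficients. By \eqref{decay}, $t^{i-j}H_{ij}$ is bounded for $i>j$ and is $O(t^{-1})$ for $i<j$. Descending induction on $j$ shows that the stated $\theta p$ columns generate $M_k$ modulo $t^{-1}M_k$. By Nakayama's lemma they generate $M_k$, and so they form a basis.
\end{proof}

Although $M_k$ allows division by any nonzero polynomial in $\CC[x]$, it still determines $L_k$.

\begin{lemma}\label{le.limit}
If $f\in M_k\cap\KK[\xi]^p$ and $\rho_tf$ is bounded, then $\lim_{t\to\infty}\rho_tf\in L_k$.
\end{lemma}

\begin{proof}
We may assume that $1\le k<n$. With $a$ as in Lemma \ref{le.basis}, we can write $f=f_1+f_2$, where
\[
f_1=\sum_{i\le a}\varphi_ic_i,\quad c_i\in\KK^p,\qquad f_2=\sum_{a<j\le k}t^{k-j}\varphi_jc_j(x),\quad c_j(x)\in\KK[x]^p.
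\]
Indeed, for $k\ge\theta$ the matrix polynomials $\varphi_i$ and $x^l\varphi_j$ occurring here have every degree in $\xi$ exactly once. For $k<\theta$, the polynomial $f\in M_k$ involves only powers $\xi^ix^l$ with $0\le i<k$.

Put $\gamma=\max_{j>a}\|c_j(x)\|$. By \eqref{decay}, the $i$-th block coordinate of $Y^{-1}\rho_tf_2$ is
\begin{align}\label{coord}
O\big(\gamma\, t^{k-\max(i,a+1)}\big).
\end{align}
Suppose that $\gamma>1$, so that $\gamma\ge t$. Since $Y^{-1}\rho_tf$ is bounded, \eqref{coord} gives $c_i=O(\gamma t^{k-a-1})$ for $i\le a$. Hence $f_1\in\gamma t^{-1}M_k$. Also $f\in M_k\subset\gamma t^{-1}M_k$. Therefore $f_2\in\gamma t^{-1}M_k$, which contradicts Lemma \ref{le.basis} and the definition of $\gamma$.

Thus $\gamma\le1$. For $i>k$, the $i$-th block coordinate of $Y^{-1}\rho_tf_1$ is zero, and that of $Y^{-1}\rho_tf_2$ tends to zero by \eqref{coord}. Since $Y\to I$, the limit lies in $L_k$.
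\end{proof}

The next lemma lets us take an element of $M_k$ apart into its monomial terms. It is modelled on the saturation of a lattice under $t\partial$ by G\'erard and Levelt \cite{gl}, and its proof is a finite-dimensional index count in the spirit of \cite{malgrange}.

\begin{lemma}\label{le.terms}
Let $f=\sum_\mu\mu w_\mu$ be a finite sum over distinct monomials, with $w_\mu\in\cP$. If $f\in M_k$, then $\mu w_\mu\in t^\delta M_k$ for every $\mu$.
\end{lemma}

\begin{proof}
Assume that $k\ge1$. By \eqref{der}, every module $M=r^{-t}t^lM_k$ is stable under $\partial$. Let $\bar\partial$ be the $\CC(x)$-linear map induced on $M/t^{-1}M$. In the basis given by Lemma \ref{le.basis}, it is a direct sum of at most $\theta$ blocks $-\log r-G_{jj}$. The nilpotent parts of $G_{jj}$ and $A_j$ have the same rank. Hence $\bar\partial$ has rank at most $\delta$ on its generalized kernel.

Fix $r$, and take $l$ so large that $g=r^{-t}t^lf\in M$ contains no negative powers of $t$. Let $h=\sum_jt^jw_j$ be the sum of the terms of $g$ without an exponential factor. It is obtained from $g$ by applying a polynomial in $\partial$ with constant coefficients, so $h\in M$. It suffices to prove that every $t^jw_j$ lies in $t^\delta M$, and we may assume that $h\ne0$.

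The span of $M$ over $\KK(x)$ is spanned by elements of $\cP$, so it contains each $w_j$. For $v\ne0$ in this span, let $\|v\|_M$ be the least monomial $\mu$ with $v\in\mu M$. Put $\gamma=\max_j\|t^jw_j\|_M$. Let $X$ be the finite-dimensional space over $\CC(x)$ spanned by all $t^{i+j}w_j$ with $1-\delta\le i\le1$. For $s\in\CC\setminus\mathbb{Z}$, the map $T=t\partial-s$ is an automorphism of $X$. Define
\[
X_1=X\cap tM,\qquad X_2=T^{-1}X_1.
\]
An element $v\in X_1$ belongs to $X_2$ exactly when $\bar\partial$ kills its class in $tM/M$. This class lies in the generalized kernel of $\bar\partial$, because multiplication by a power of $t$ commutes with $\bar\partial$ and turns $v$ into a polynomial in $t$. Since $\dim X_1=\dim X_2$, we obtain
\begin{align}\label{index}
\dim X_2/(X_1\cap X_2)=\dim X_1/(X_1\cap X_2)\le\delta.
\end{align}
The space $X_2$ contains the $\delta+1$ vectors
\[
v_i=T^{-1}(t^ih)=t^i\sum_j\frac{t^jw_j}{i+j-s},\qquad 1-\delta\le i\le1.
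\]
The class of the last sum in $\gamma M/t^{-1}\gamma M$ is a nonzero rational function of $s$. We can therefore choose $s$ such that $\|v_i\|_M=t^i\gamma$ for all these $i$. If $\gamma>t^\delta$, these orders are distinct and at least $t^2$. Then the $v_i$ are independent modulo $X_1$, contrary to \eqref{index}.
\end{proof}

\subsection{A gap lemma}
For an $\cO$-module $\cM$ of vectors over $\KK$, let $\Lim\cM$ be the space of limits of its bounded elements.

\begin{lemma}\label{le.gap}
Let $N$ be nilpotent on a finite-dimensional complex space $U$. Let $\cM\subset\KK\otimes U$ be an $N$-invariant $\cO$-module generated by finitely many vectors $\mu_iu_i$, where $\mu_i$ is a monomial and $u_i\in U$. Suppose that
\[
\Lim(e^{tN}\cM)=\Lim(t^{-2}e^{tN}\cM).
\]
Then $U\cap\cM$ is contained in the span of those $u_i$ for which $\mu_i\ge t^2$.
\end{lemma}

\begin{proof}
By the Smith normal form, $e^{tN}\cM=\bigoplus_i\cO\sigma_iy_i$, where $(y_i)$ is a basis of $\cO\otimes U$ and each $\sigma_i$ is a monomial or zero. The hypothesis says that no $\sigma_i$ equals $1$ or $t$. So we may assume that $\sigma_i\ge t^2$ for $i\le d$ and $\sigma_i\le t^{-1}$ for $i>d$. Write $e^{tN}\cM=\cM_+\oplus\cM_-$ accordingly.

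By Nakayama's lemma, some $d$ of the generators $\mu_ie^{tN}u_i$ project to a basis of $\cM_+$. Renumber the generators so that these are the first $d$. They generate a module with a basis $\sigma_iy_i+z_i$, where $i\le d$ and $z_i\in\cM_-$. Replacing $y_i$ by $y_i+z_i/\sigma_i$, we may assume that this module is $\cM_+$. Let $K$ be the span of $u_1,\ldots,u_d$.

We claim that $K$ is $N$-invariant. The polynomial
\[
\omega(t)=e^{tN}u_1\wedge\cdots\wedge e^{tN}u_d
\]
is a nonzero multiple of $y_1\wedge\cdots\wedge y_d$. Since $e^{tN}\cM$ is $N$-invariant, for $i\le d<j$ the coordinate of $Ny_i$ along $y_j$ is $O(\sigma_j/\sigma_i)=O(t^{-3})$. Let $\hat N$ be the derivation induced by $N$ on $\bigwedge^dU$, and let $\ell$ be the degree of $\omega$. We get
\[
\partial\omega=\hat N\omega=c\,\omega+O(t^{\ell-3})\qquad\text{for some }c\in\KK.
\]
The coefficients $\hat N^j\omega(0)/j!$ of $\omega$, $0\le j\le\ell$, are independent because $\hat N$ is nilpotent. If $\ell\ge1$, there are constant linear functionals $a,b$ with $a(\omega)=t^{\ell-1}$ and $b(\omega)=t^\ell$. The last display then gives
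\[
-t^{-2}=\partial\big(a(\omega)/b(\omega)\big)=O(t^{-3}),
\]
which is false. Hence $\omega$ is constant, and the claim follows.

Now $y_1,\ldots,y_d$ is a basis of $\cO\otimes K$. If $u\in U\cap\cM$, the image of $e^{tN}u$ in $U/K$ is a polynomial which tends to zero, so $u\in K$. Finally, for $i\le d$ we have $t^2u_i\in\cM_+$, that is,
\[
t^2e^{-tN}u_i\in\sum_{j\le d}\cO\mu_ju_j.
\]
The coordinate of $e^{-tN}u_i$ along $u_i$ is a polynomial with constant term one. Thus $\mu_i\ge t^2$.
\end{proof}

\subsection{The number of Jordan blocks on a circle}
We can now prove the upper bound.

\begin{theorem}\label{th.upper}
Consider a regular convergent solution of \eqref{toda} and put $A=\sJ^{(0)}$, or more generally consider a convergent Krylov system. Let $\nu$ be the largest rank of the nilpotent part of a limit block. Then the number of Jordan blocks of $A$ whose eigenvalues have any one modulus is at most
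\[
\theta p^2(\theta\nu+2).
\]
In particular, it is always at most $\theta p^2(\theta p-\theta+2)$, and it is at most $2\theta p^2$ if the limit blocks are diagonalizable.
\end{theorem}

\begin{proof}
By Proposition \ref{pr.flags}, it suffices to treat a Krylov system. Put $W_k=\cP\cap M_k$. These $\CC[x]$-modules increase with $k$ and vanish for $k\le0$. Since $\CC(x)\subset\cO_x$, each $\cP/W_k$ is torsion-free. Therefore $W_k/W_{k-1}$ is free, of some rank $m_k$, and
\begin{align}\label{ranks}
\sum_km_k\le\theta p.
\end{align}

Let $\lambda$ be an eigenvalue with $|\lambda|=1$, and put $\rho_\lambda=\pi_\lambda\rho$. Note that $G=N$ on $V_\lambda$. Every $v\in V_\lambda$ equals $\rho w$ for some $w\in\cP$ of degree less than $n$. The coordinate vector of $w$ with respect to $\varphi_1,\ldots,\varphi_n$ is $Y^{-1}e^{tN}v=O(t^{np})$, so $w\in M_{n+np}$. Thus the modules $\rho_\lambda W_k$ increase from $0$ to $V_\lambda$.

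We claim that
\begin{align}\label{claim}
L_{k-\delta-2}\cap V_\lambda=L_k\cap V_\lambda\quad\Longrightarrow\quad\rho_\lambda W_k=\rho_\lambda W_{k-1}.
\end{align}
Consider the columns of $t^2\varphi_j$ for $1\le j\le\min(k-\delta-2,n)$. They lie in $t^2M_{k-\delta-2}$. After multiplication by a unit of $\cO$, each is a finite sum of terms $\mu w$ with distinct monomials $\mu$ and with $w\in\cP$. By Lemma \ref{le.terms} and \eqref{chain}, all these terms satisfy
\begin{align}\label{terms}
\mu w\in t^{\delta+2}M_{k-\delta-2}\subset tM_{k-1}\subset M_k.
\end{align}
Given $w_0\in W_k$, let $\cM$ be the $\cO$-module generated by the vectors $\mu N^i\rho_\lambda w$ for all these terms, and by the vectors $N^i\rho_\lambda w_0$, where $i\ge0$.

Since $N^i\pi_\lambda$ is a polynomial in $A$, every element of $e^{tN}\cM$ has the form $\rho_tf$ with $f\in M_k\cap\KK[\xi]^p$. On the other hand, $t^{-2}e^{tN}\cM$ contains the columns of $\pi_\lambda\rho_t\varphi_j$ for the above values of $j$. With Lemma \ref{le.limit}, this gives
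\[
L_{k-\delta-2}\cap V_\lambda\subset\Lim(t^{-2}e^{tN}\cM)\subset\Lim(e^{tN}\cM)\subset L_k\cap V_\lambda.
\]
Under the hypothesis of \eqref{claim}, Lemma \ref{le.gap} applies with $U=V_\lambda$. So $\rho_\lambda w_0$ is a combination of vectors $N^i\rho_\lambda w$ which come from terms with $\mu\ge t^2$. For those terms, \eqref{terms} gives $w\in W_{k-1}$. This proves \eqref{claim}.

The number of Jordan blocks for $\lambda$ is the least number of generators of the $\CC[x]$-module $V_\lambda$. It is at most the sum of $m_k$ over those $k$ for which $\rho_\lambda W_k\ne\rho_\lambda W_{k-1}$. For a fixed $k$, by \eqref{claim}, this inequality forces $\lambda$ to be an eigenvalue of some $A_j$ with $k-\delta-1\le j\le k$. There are at most $(\delta+2)p$ such eigenvalues. Summing over $\lambda$ and using \eqref{ranks}, we obtain the bound $\theta p\cdot(\delta+2)p$.
\end{proof}

\begin{remark}
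For $\theta>1$, the theorems of \cite{wlls} concern only the subsequence $\sJ^{(\theta t)}$. If this subsequence converges for a regular solution, a circle still carries at most $(\theta p)^2(\theta p+1)$ Jordan blocks. Indeed, the spaces $A^tE_k^{(0)}$ converge, by the proof of Proposition \ref{pr.flags}. If $\theta$ divides $n$, the spaces $A^tE_{\theta k}^{(0)}$ form a convergent Krylov system with $(p,\theta)$ replaced by $(\theta p,1)$. Otherwise, first raise $n$ to the next multiple of $\theta$ by adding block rows and columns, with $\mathbb{I}_p$ on the $\theta$-th subdiagonal, $\varepsilon\mathbb{I}_p$ on the diagonal and zeros elsewhere. The flags still converge if $\varepsilon>0$ is less than the modulus of every eigenvalue of $A$.
\end{remark}

\section{Convergent solutions with many eigenvalues of equal modulus}\label{sec.4}

In this section, we give two families of convergent Krylov systems. Both have one Jordan block for each eigenvalue, so Proposition \ref{pr.flags} turns them into regular convergent solutions. We use the following elementary fact. For distinct positive integers $\eta_1,\ldots,\eta_J$,
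\begin{align}\label{vdm}
\det\left(\frac1{(\eta_a-b)!}\right)_{a,b=1}^J=\frac{\prod_{a<b}(\eta_b-\eta_a)}{\prod_a(\eta_a-1)!}\ne0,
\end{align}
where $1/j!=0$ for $j<0$. It holds because $(\eta-1)!/(\eta-b)!$ is a monic polynomial in $\eta$ of degree $b-1$.

\subsection{Solutions with diagonalizable limit blocks}
Let $n=\theta p$ and $m=\lfloor p/4\rfloor$. Let $\mathcal I$ be the following family of intervals of integers, in which repeated intervals count as different members:
\begin{enumerate}
\item $p-m$ copies of $[1,n]$, called long intervals;
\item the left intervals $[1,2\theta l]$ and the right intervals $[n+1-2\theta l,n]$, for $1\le l\le m$;
\item as many copies of each singleton $\{i\}\subset[1,n]$ as are needed for $i$ to lie in exactly $p$ members of $\mathcal I$.
\end{enumerate}
This is possible because left intervals do not meet right intervals. There are $mn-2\theta m(m+1)$ singletons, so
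\begin{align}\label{count}
|\mathcal I|=p+m+\theta m(p-2m-2)\ge p+\frac{\theta p(p-4)}8.
\end{align}

\begin{lemma}\label{le.assign}
Let $0\le k\le n$. Let $a_1,\ldots,a_n\in\{\lfloor k/\theta\rfloor,\lceil k/\theta\rceil\}$ have period $\theta$, with $a_1+\cdots+a_\theta=k$. There are subsets $S_I\subset I$, $I\in\mathcal I$, such that $|S_I|=|I\cap[1,k]|$ and each $i$ lies in exactly $a_i$ of them.
\end{lemma}

\begin{proof}
Taking complements in each $I$ and reflecting $i$ to $n+1-i$ exchanges $k$ with $n-k$. So we may assume that $k\le n/2$. For the right intervals $S_I$ must be empty, and for the singletons it is also forced. Put $g(i)=\lceil i/\theta\rceil$. For the left interval $I=[1,2\theta l]$, take
\[
S_I=\{i\ge1:\ g(i)\le2l<g(i)+a_i\}.
\]
Its size is $\sum_{c=1}^\theta\min(a_c,2l)=\min(k,2\theta l)$, as required.

A point $i>k$ has so far been used at most $a_i$ times. A point $i\le k$ is also used by its singletons, of which there is one for each $l\le m$ with $2l<g(i)$. Altogether it is used at most once for each $l\ge1$ with $2l<g(i)+a_i$. Since $g(i)\le a_i+1$, this is again at most $a_i$ times.

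Suppose that $i$ must be used $d_i$ more times. Then $0\le d_i\le\lceil p/2\rceil\le p-m$. Also $\sum_id_i=(p-m)k$, because $\sum_ia_i=pk=\sum_I|I\cap[1,k]|$. List the points in order, repeating each point $i$ exactly $d_i$ times, and deal this list cyclically to the $p-m$ long intervals. Each receives $k$ distinct points.
\end{proof}

\begin{theorem}\label{th.simple}
For all $p,\theta\ge1$, there is a regular convergent complex solution of \eqref{toda} with $n=\theta p$ such that every limit block has $p$ distinct eigenvalues, and $\sJ^{(0)}$ has at least $p+\theta p(p-4)/8$ distinct eigenvalues, all on the unit circle. Hence for $p\ge5$ the bound $2\theta p^2$ of Theorem \ref{th.upper} is sharp up to an absolute constant.
\end{theorem}

\begin{proof}
Choose any distinct numbers $\lambda_I$, $I\in\mathcal I$, of modulus one. Let $V$ have the basis $v_{I,i}$, where $i\in I\in\mathcal I$, so that $\dim V=np$. Define
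\[
\Omega v_{I,i}=\lambda_Iv_{I,i},\qquad Nv_{I,i}=v_{I,i-1},\qquad A=\Omega e^N,
\]
where $v_{I,i-1}=0$ if $i-1\notin I$. Let $L_k$ be the span of the $kp$ vectors $v_{I,i}$ with $i\le k$. It is invariant, and $A$ has $p$ distinct eigenvalues on $L_k/L_{k-1}$. Put
\[
b_i=\sum_{I\ni i}\beta_{I,i}v_{I,i},\qquad1\le i\le n,
\]
with coefficients to be chosen. For $0\le\alpha<\theta$, let the columns of $B_\alpha$ be the $b_i$ with $i\equiv\alpha\pmod\theta$.

Fix $0\le\alpha<\theta$ and $1\le k\le n$. The space $E_k^{(\alpha)}$ is spanned by vectors $A^jb_i$, where for each $i$ the exponent $j$ runs through $a_i$ consecutive integers, and $(a_i)$ is as in Lemma \ref{le.assign}. Let $\Delta$ be the determinant of the corresponding vectors $e^N\Omega^jb_i$ after coordinate projection onto $L_k$. It is a polynomial in the $\beta_{I,i}$. Up to sign, the coefficient of $\prod_I\prod_{i\in S_I}\beta_{I,i}$ is
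\[
\prod_{i=1}^n\det(\lambda_I^j)_{I:\,i\in S_I;\ j}\ \cdot\ \prod_{I\in\mathcal I}\det\left(\frac1{(i-i')!}\right)_{i\in S_I,\ i'\in I\cap[1,k]}.
\]
The first factors are nonzero multiples of Vandermonde determinants, and the others are nonzero by \eqref{vdm}. We can therefore choose the $\beta_{I,i}$ such that $\Delta\ne0$ for all the finitely many pairs $(\alpha,k)$.

Let $Tv_{I,i}=t^iv_{I,i}$. Then $e^{tN}=T^{-1}e^NT$, and
\[
t^{-i}TA^jb_i=(\Omega e^{N/t})^jb_i\longrightarrow\Omega^jb_i.
\]
Since $\Delta\ne0$, the space $E_k^{(\alpha)}$ has dimension $kp$, so we have a Krylov system. Moreover, for large $t$, the space $e^NTE_k^{(\alpha)}$ is the graph of a map from $L_k$ to the span of the other basis vectors, and this map stays bounded as $t\to\infty$. Applying $T^{-1}$ multiplies each entry of the map by a negative power of $t$, and applying $\Omega^t$ does not change the moduli of the entries. Thus
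\[
E_k^{(\alpha+\theta t)}=\Omega^tT^{-1}e^NTE_k^{(\alpha)}\longrightarrow L_k.
\]
The theorem follows from Proposition \ref{pr.flags} and \eqref{count}.
\end{proof}

\subsection{Solutions with $p^2+1$ eigenvalues on the unit circle}
If the limit blocks may be defective, a single long Jordan chain gives a better constant for $\theta=1$.

\begin{theorem}\label{th.square}
Let $p,\theta\ge1$, and let $p^2+1$ distinct numbers of modulus one be given. There is a regular convergent complex solution of \eqref{toda} with $n=3p(p+1)$ such that the eigenvalues of $\sJ^{(0)}$ are the given numbers and $2^\theta$.
\end{theorem}

\begin{proof}
It suffices to construct a convergent Krylov system for $\theta=1$. For general $\theta$, we apply that construction to $\theta$-th roots of the given numbers, keep the maps $B_\alpha=A^\alpha B_0$, and replace $A$ by $A^\theta$. Put
\begin{gather*}
r=\lceil p/2\rceil,\qquad w=p+r,\qquad d=3p,\qquad n=(p+1)d,\\
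h_i=i(n-w)\quad(0\le i<p),\qquad h_p=p(n-w)-r.
\end{gather*}
Let $V=V_*\oplus V_0\oplus V_1\oplus\cdots\oplus V_p$. Here $V_*$ is a Jordan block of size $r$ with eigenvalue $2$, and $V_0$ is a Jordan block of size $h_p$. For $i\ge1$, the space $V_i$ consists of $r$ blocks of size two and $p-r$ blocks of size one, so that $\dim V_i=w$. Then $\dim V=np$. Assign the given numbers to the $p^2+1$ blocks outside $V_*$.

In each block write $A=\lambda e^N$, and choose a basis $u_1,u_2,\ldots$ with $Nu_\eta=u_{\eta-1}$ and $u_0=0$. We call $\eta$ the height of $u_\eta$. Let $b_i$ be the sum of the vector of height $h_i$ in $V_0$ and the highest vectors of all blocks of $V_i$. To $b_p$ we also add the highest vector of $V_*$. Set $B_0=(b_1,\ldots,b_p)$, and for $1\le k\le n$ consider
\[
\omega=\omega_1\wedge\cdots\wedge\omega_p,\qquad\omega_i=b_i\wedge Ab_i\wedge\cdots\wedge A^{k-1}b_i.
\]
We have to show that $\omega\ne0$ and that the line through $A^t\omega$ converges.

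\emph{Growth of the terms.} Expand each $\omega_i$ in the Jordan basis. Prescribe how many factors come from each block, and consider the term which uses the highest vectors available from $b_i$. Its coefficient is nonzero, since $b_i,\ldots,A^{k-1}b_i$ is a basis of every $k$-dimensional quotient of the cyclic module generated by $b_i$. All other terms with these numbers of factors have a smaller sum of heights. By \eqref{vdm}, for distinct heights within one block,
\begin{align}\label{growth}
A^t(u_{\eta_1}\wedge\cdots\wedge u_{\eta_J})=c\,\lambda^{Jt}\,t^{\sum_a\eta_a-J(J+1)/2}\big(u_1\wedge\cdots\wedge u_J+O(t^{-1})\big)
\end{align}
with $c\ne0$.

A term of $\omega$ has at most $y=\min(k,r)$ factors from $V_*$, and terms with fewer such factors have a smaller exponential rate of growth. Consider terms with exactly $y$ of them. Suppose that $\omega_i$ contributes $s_i$ factors from $V_i$, and that $\tau_i$ of its blocks of size two contribute exactly one factor. Then it contributes $j_i$ factors from $V_0$, where
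\[
j_i=k-s_i\quad(i<p),\qquad j_p=k-s_p-y.
\]
Put $J=\sum_ij_i$. By \eqref{growth}, the image of the term under $A^t$ is $O(2^{yt}t^{y(r-y)+\Phi})$, where
\begin{align}\label{Phi}
\Phi=\sum_{i=1}^p\Big(h_ij_i-\frac{j_i^2}2+\tau_i\Big)-\frac{J^2}2.
\end{align}
Only the term with the highest vectors can attain this order. It does attain it if
\begin{align}\label{feasible}
0\le j_i\le h_i-h_{i-1}\qquad(1\le i\le p),
\end{align}
because its heights in $V_0$ are then distinct. So it is enough to find a choice of the numbers of factors which satisfies \eqref{feasible} and is the unique maximizer of $\Phi$.

\emph{The maximizer.} Make the following choice in $V_i$.
\[
\begin{array}{lccc}
\toprule
&\text{factors per block of size two}&\text{per block of size one}&s_i\\
\midrule
k\le id-1&0&0&0\\
k=id&1&0&r\\
k=id+1&1&1&p\\
k\ge id+2&2&1&w\\
\bottomrule
\end{array}
\]
If $s_i>0$, then $k\ge d\ge w+r$, so $j_i\ge0$ in all cases. If $s_i<w$, then $k\le pd+1\le n-w$, so $k-s_i\le n-w$ in all cases. Since $j_p=0$ when $y<r$, this proves \eqref{feasible}.

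Put $c_i=h_i-j_i-J$. For $id-1\le k\le id+2$ we have $y=r$, $s_l=w$ for $l<i$, and $s_l=0$ for $l>i$. Therefore
\[
c_i=(p+1)(id-k)-p+2s_i,
\]
which equals $1$, $2r-p$, $-1$ and $2r-p-2$ at these four values of $k$. Note that $2r-p\in\{0,1\}$. When $k$ increases by one, at most one of $y,s_1,\ldots,s_p$ changes, and it increases by at most $p$. So $J$ never decreases, and $c_i$ does not increase while $s_i$ is constant. It follows that we can choose numbers $z_i$ with $|c_i-z_i|\le\frac12$ and
\[
z_i\ge\tfrac32,\qquad z_i=\tfrac12,\qquad z_i=-\tfrac12,\qquad z_i\le-\tfrac32
\]
in the four cases of the table, respectively. A block of size one contributes $0$ or $-z_i$ to $\tau_i-z_is_i$, and a block of size two contributes $0$, $1-z_i$ or $-2z_i$. Hence the choice in the table is the unique maximizer of $\tau_i-z_is_i$.

Take any other choice, denoted by primes, and put $\epsilon_i=j_i'-j_i=s_i-s_i'$. Since $|\epsilon_i|\le\epsilon_i^2$,
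\begin{align*}
\Phi'-\Phi&=\sum_i\Big(c_i\epsilon_i-\frac{\epsilon_i^2}2+\tau_i'-\tau_i\Big)-\frac12\Big(\sum_i\epsilon_i\Big)^2\\
&\le\sum_i\big((\tau_i'-z_is_i')-(\tau_i-z_is_i)\big)<0.
\end{align*}
Thus a single nonzero term dominates $A^t\omega$, and by \eqref{growth} its direction converges. For $k=n$ this shows that we have a Krylov system, and for $k<n$ that it converges.
\end{proof}

\begin{remark}
If $4$ divides $p$, there are real solutions with $p^2+1$ distinct eigenvalues on the unit circle. Give $V_0$ the eigenvalue $1$, and in each $V_i$ assign conjugate pairs to blocks of equal size. Then $A$ and $B_0$ are real in a suitable basis, and the matrix $C$ in Proposition \ref{pr.flags} can be taken real.
\end{remark}

\section{An example and an application to the QR algorithm}\label{sec.5}

In this section, we write out the smallest case of Theorem \ref{th.square} which exceeds $2p$. We then transfer our results to the setting of \cite{parlett}.

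\begin{example}
Let $p=2$ and $\theta=1$. Then $n=18$, $h_1=15$ and $h_2=29$. The matrix has order $36$. It has a Jordan block of size $29$ for $\lambda_0$, blocks of size two for $\lambda_1$ and $\lambda_3$, and simple eigenvalues $\lambda_2$, $\lambda_4$ and $2$. Here $\lambda_0,\ldots,\lambda_4$ are any five distinct numbers of modulus one, and $V_1$ carries $\lambda_1$ and $\lambda_2$. The values of \eqref{Phi} for the four choices in $V_1$, with $s_2=0$, are as follows.
\[
\begin{array}{ccccc}
\toprule
k&s_1=0&s_1=1&s_1=2&s_1=3\\
\midrule
5&\mathbf{130}&129&125&118\\
6&144&\mathbf{146}&145&141\\
7&152&157&\mathbf{159}&158\\
8&154&162&167&\mathbf{169}\\
\bottomrule
\end{array}
\]
Every $q_k^\infty$ has the eigenvalue $\lambda_0$. Its other eigenvalue is $2$ for $k=1$, it is $\lambda_1,\lambda_2,\lambda_1$ for $k=6,7,8$, it is $\lambda_3,\lambda_4,\lambda_3$ for $k=12,13,14$, and it is $\lambda_0$ otherwise. Three eigenvalues on the unit circle have odd multiplicity. So the scalar rule of one eigenvalue of each parity does not become a rule of $p$ of each parity.
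\end{example}

\begin{corollary}
Let $A$ be an invertible complex block upper Hessenberg matrix with invertible $p\times p$ subdiagonal blocks. If the subdiagonal blocks of its unshifted QR iterates tend to zero, then $A$ has at most $p^2(p+1)$ Jordan blocks with eigenvalues of any one modulus. For every $p$, there is such a matrix with $p^2+1$ distinct eigenvalues of modulus one for which these blocks tend to zero.
\end{corollary}

\begin{proof}
The coordinate spaces $E_k$ of dimension $kp$ and their images $A^tE_k$ form a Krylov system with $\theta=1$. The $t$-th QR iterate represents $A$ in an orthonormal basis adapted to the flag $(A^tE_k)_k$. Write $A=\Omega e^G$ as in Section \ref{sec.3}. The Pl\"ucker coordinates of $e^{tG}E_k$ lie in $\KK$, so this space has a limit $L_k$. There is a sequence of integers $t\to\infty$ along which $\Omega^t\to I$, and along it $A^tE_k\to L_k$. If the subdiagonal blocks tend to zero, then $L_k$ is $A$-invariant, and hence $\Omega$-invariant. So $A^tE_k=\Omega^te^{tG}E_k\to L_k$ along all integers, and Theorem \ref{th.upper} applies.

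For the second statement, write the operator from Theorem \ref{th.square}, with $\theta=1$, in an orthonormal basis adapted to $(E_k^{(0)})_k$. The iterated flags tend to an invariant flag, so the subdiagonal blocks tend to zero.
\end{proof}

\section{Conclusions and discussions}\label{sec.6}

The hypothesis of distinct moduli in \cite{wlls} is far from necessary, since a regular convergent solution can have quadratically many eigenvalues on one circle. There is nevertheless a limit which does not depend on the size of the matrix. With more than $\theta p^2(\theta p-\theta+2)$ Jordan blocks on a circle, no regular solution converges. When the limit blocks are diagonalizable and $p\ge5$, the largest possible number has order $\theta p^2$.

Our examples use defective matrices and specially chosen initial data. They show which necessary conditions are possible, and we do not claim that all data with the same Jordan form give convergence.

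The exact order is still open when the limit blocks have large nilpotent parts. For $\theta=1$, the largest number of distinct eigenvalues on a circle lies between $p^2+1$ and $p^2(p+1)$. The extra factor $p$ comes entirely from the exponent $\delta$ in Lemma \ref{le.terms}. By Theorem \ref{th.upper}, a family with more than quadratic growth would need limit blocks whose nilpotent parts have unbounded rank.

\appendix
\section{Orders of growth}

The monomials $r^tt^j$, with $r>0$ and $j\in\mathbb{Z}$, form a group. It is totally ordered by growth as $t\to+\infty$, that is, lexicographically in $(r,j)$. The least monomial greater than $1$ is $t$.

Let $\mathbb F$ be $\CC$ or $\CC(x)$, where $x$ is an indeterminate. Finite $\mathbb F$-linear combinations of monomials form an integral domain. Its field of fractions is $\KK$ in the first case and $\KK(x)$ in the second. For a nonzero fraction $f$, let $\|f\|$ be the largest monomial of its numerator divided by the largest monomial of its denominator, and put $\|0\|=0$. Then
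\[
\|fg\|=\|f\|\,\|g\|,\qquad\|f+g\|\le\max(\|f\|,\|g\|),
\]
with equality in the second relation when $\|f\|\ne\|g\|$. The denominator can always be normalized to have order $1$. The order of a polynomial in $\KK[x]$ is the largest order of its coefficients. For a vector or a matrix we take the largest order of an entry, and $f=O(\mu)$ means $\|f\|\le\mu$.

Every nonzero $f\in\KK$ is asymptotic to a nonzero constant times $\|f\|$. So a bounded element has a limit, and an element which tends to zero along the integers is $O(t^{-1})$. In either field, the quotient rule shows that $f=O(1)$ implies $\partial f=O(t^{-2})$, where $\partial x=0$.

The elements with $\|f\|\le1$ form the valuation rings $\cO\subset\KK$ and $\cO_x\subset\KK(x)$. In each, the maximal ideal is generated by $t^{-1}$ and the residue field is $\mathbb F$. We use two standard facts about such a ring $R$ and a finitely generated $R$-module $M$ of vectors of length $s$ over its field of fractions.
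\begin{enumerate}
\item \emph{Smith normal form.} There are a basis $y_1,\ldots,y_s$ of $R^s$ and elements $\sigma_i$, each a monomial or zero, such that $M=\bigoplus_iR\sigma_iy_i$. This follows from Gaussian elimination with an entry of largest order as the pivot.
\item \emph{Nakayama's lemma.} Elements of $M$ whose classes span $M/t^{-1}M$ over $\mathbb F$ generate $M$.
\end{enumerate}

\end{document}
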